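# Local Sample Complexity of Training Markov Chains: Stationary Edge Probabilities in Every Norm, after a Hitting-Time Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain (MC) is often trained from one sequence of states, and the designer must judge whether that sequence is long enough for the particular concept MC that produced it.

Let the concept MC be finite and irreducible, with maximal expected hitting time $H$. We measure the error in its stationary edge probabilities by an arbitrary seminorm. Let the failure probability $\delta$ be below an absolute constant, and let the length $l$ satisfy the burn-in condition
$$l\ge C_0H\ln(l/\delta).$$

We define an explicit rate $r$ and prove three bounds, all with absolute constants. First, counting edges achieves error $O(r)$. Second, every learning function has error $\Omega(r)$ on some MC in a small neighborhood of the concept MC. Third, $r$ can be estimated within a constant factor from the training sequence alone. This estimate needs no prior information: it tests the burn-in condition and abstains if the test fails. The test succeeds with high probability once $l$ exceeds a constant multiple of the burn-in.

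## Abbreviations and Notations

- $M=(V,\iota,Q)$ — the concept MC, with $n\ge2$ states; $E=V\times V$
- $\pi,\ \sigma$ — stationary state and edge probabilities, $\sigma(u,v)=\pi(u)Q(u,v)$
- $T_v$ — the first time $t\ge0$ at state $v$; $H=\max_{u,v}\mathbb E_uT_v$
- $s=s_0,\dots,s_l$ — the training sequence, with edges $e_t=(s_{t-1},s_t)$
- $\mathbf 1_e$ — the unit vector of edge $e$ in $\mathbb R^E$
- $z[u]=\sum_vz(u,v)$ and $|z|=\sum_ez(e)$ — the row sum and the total of $z\in\mathbb R^E$
- $p=\ln(1/\delta)$ and $\lambda=\ln(l/\delta)$
- $c,\ C$ — positive absolute constants that may change from line to line

## 1 Introduction

The new points of this work are the following.

- After the burn-in, we determine the locally optimal error in learning the stationary edge probabilities of each finite irreducible MC, in every seminorm, up to absolute constants.
- We estimate this error from the training sequence. The estimate certifies how accurate counting is, and also that no method is substantially more accurate throughout the neighborhood of the concept MC.

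Talyansky [23] posed two goals: to find the sample complexity of an individual MC, and to calculate it without access to that MC. His lower bounds treat the maximum norm and come from distinguishing two MCs that differ on two edges. They have no matching upper bounds. His data-based version assumes a learner of known accuracy and still involves the condition number of the concept MC.

We reach both goals for $l\ge C_0H\ln(l/\delta)$ and small $\delta$. The answer is
$$r=\frac{\varphi(l)}{l}+\gamma\sqrt{\frac{\ln(1/\delta)}{l}}+\frac{b\ln(1/\delta)}{l}.$$
Here $\varphi(l)$ is the expected norm of an explicit sum of independent vectors, $\gamma^2$ is the largest asymptotic variance of a unit linear functional, and $b$ is the largest influence of one edge. The seminorm may be the maximum norm, total variation, a Wasserstein-1 distance, or the largest error over any bounded family of rewards.

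**Example.** If all transitions have probability $1/n$, the burn-in has order $n\ln n$ for fixed $\delta$. At that length almost none of the $n^2$ edges has been seen. Our bounds are nevertheless tight in every seminorm (see Section 7).

The last two terms of $r$ come from distinguishing two MCs. The first term is the main difficulty. To obtain it we perturb all rows of $Q$ at random. The stationary probabilities respond nonlinearly, and in an arbitrary norm the nonlinear part might cancel the linear part. We exclude this by an exact identity: after weighting by spanning trees, a conditional expectation of the perturbed stationary probabilities is the vector of edge frequencies of a closed path of $M$. A cycle-popping argument then shows that a learner cannot exploit the weighting.

Section 2 reviews related work, Section 3 states the problem, and Section 4 collects background. Section 5 proves the upper and lower bounds (Theorems 5.1.3 and 5.5.1). Section 6 calculates them from the training sequence (Theorem 6.2). Section 7 gives an example and describes the limits of the results.

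## 2 Related Work

### 2.1 Sample complexity

Rates for learning the transition matrix under specific losses appear in [9, 14, 24]. Empirical frequencies are asymptotically efficient for a fixed chain [13, 20], but this does not say at what length they become optimal.

The closest finite-sample results are the instance-dependent bounds of Khamaru et al. [17] and Mou et al. [19]. The former treat policy evaluation in the maximum norm from independent samples. The latter treat linear equations in the Euclidean norm from a Markov trajectory. We follow their notion of optimality: an upper bound at each instance, matched by a lower bound over a shrinking neighborhood. We know of no earlier result of this kind for MCs in arbitrary norms with absolute constants.

Adamczak [2] gives upper tail bounds for suprema along MCs. Sethi et al. [22] give asymptotically optimal sequential tests.

### 2.2 Bounds calculated from data

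Hsu et al. [15] construct observable intervals for the stationary probabilities of a reversible MC. Jerison [16] gives a data-dependent band for a distribution function, given a prior bound on regeneration times. Bouzebda and Trevezas [6] characterize the asymptotic validity of simulating the learned MC for bounded stationary means, and they also condition on transition counts. Our estimate adapts the maximum discrepancy statistic of [4].

### 2.3 Techniques

Generating a MC from independent decks of transitions is classical [5, 21]. The counting identity in Lemma 5.3.1 is a form of the BEST theorem [1] and of Whittle's formula (see [5]). Its combination with reverse martingales is related to multivariate ballot theorems [10]. Resampling the unseen half of a finite population is the usual no-free-lunch argument. Cycle popping is due to Wilson (see [21]).

## 3 Problem Statement

Throughout, $M$ is irreducible. It need not be aperiodic or reversible, and $\iota$ is arbitrary. Since $1/\pi(u)$ is the mean return time to $u$, we have $n\le\max_u1/\pi(u)\le2H$.

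Fix a seminorm $\|\cdot\|$ on $\mathbb R^E$. Let $\mathcal F$ be its dual ball, so that $\|z\|=\max_{f\in\mathcal F}\langle f,z\rangle$. A vector $z$ is a *circulation* if $z[u]=\sum_vz(v,u)$ for every $u$. The *count vector* of a path records how often it traverses each edge.

**Definition 3.1** A *learning function* $LA$ is a possibly randomized map from training sequences to $\mathbb R^E$. It is *$(\epsilon,\delta)$-accurate* on a MC $M'$ if $P(\|LA(s)-\sigma'\|>\epsilon)\le\delta$ when $M'$ produces $s$. The *counting function* closes the sequence by one edge and returns its edge frequencies:
$$\hat\sigma=\frac1{l+1}\Big(\sum_{t=1}^l\mathbf 1_{e_t}+\mathbf 1_{(s_l,s_0)}\Big).$$

**Definition 3.2** For $(u,v)\in E$, including pairs with $Q(u,v)=0$, consider the closed path that steps from $u$ to $v$ and then follows $M$ until it is at $u$. If $\Gamma$ is its count vector, the *influence* of $(u,v)$ is
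$$x_{uv}=\mathbb E\big[\Gamma-|\Gamma|\sigma\big].$$
The *deck* of state $u$ is a sequence of *cards* $Y_{u,1},Y_{u,2},\dots$, each with law $Q(u,\cdot)$. All cards of all decks are independent. Put
$$D_t=\sum_u\sum_{i=1}^{\lceil t\pi(u)\rceil}x_{u,Y_{u,i}},\qquad \varphi(t)=\mathbb E\|D_t\|,$$
$$\gamma^2=\max_{f\in\mathcal F}\sum_e\sigma(e)\langle f,x_e\rangle^2,\qquad b=\max_{e\in E}\|x_e\|,$$
$$R(q)=\varphi(l)+\gamma\sqrt{lq}+bq,\qquad r=R(p)/l.$$

A learning function that always outputs $\sigma$ is exact on $M$. A lower bound must therefore involve nearby MCs, and a smaller neighborhood gives a stronger bound.

**Definition 3.3** The *neighborhood* $S(M)$ consists of the irreducible MCs $M'=(V,\iota,Q')$ such that, for all $u,v$,

- (S1) $|\pi'(u)/\pi(u)-1|\le1/2$ and $H'\le32H$;
- (S2) $\big|\sqrt{Q'(u,v)}-\sqrt{Q(u,v)}\big|\le\sqrt{\lambda/(l\pi(u))}$;
- (S3) $\|\sigma'-\sigma\|\le C_*r$.

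Condition (S2) confines each transition probability to its sampling error.

**Problem 1** Show that counting has error $O(r)$ on $M$, and that no learning function has error $o(r)$ on all of $S(M)$.

**Problem 2** Estimate $r$ from $s$ alone.

We always assume $\delta\le\delta_0$. The absolute constants $\delta_0<1/16$ and $C_*\ge1$ are fixed in Section 5.5. The *burn-in condition* is
$$l\ge C_0H\lambda. \tag{3.1}$$
The absolute constant $C_0$ is chosen last, and the constants $c,C$ do not depend on it.

A quantity is *negligible* if it is at most $Cl^Ce^{-cl/H}$. Under (3.1) with $C_0$ large, each of the finitely many negligible bounds below is at most $\delta/(100l^2)$.

## 4 Mathematical Background

### 4.1 Influence Vectors

**Lemma 4.1.1**

(i) $\sum_vQ(u,v)x_{uv}=0$ for every $u$.

(ii) Every circulation $z$ satisfies $\sum_ez(e)x_e=z-|z|\sigma$.

(iii) For every state $y$ we have $x_e[y]=-\pi(y)g_y(e)$, where $|g_y(e)|\le H$ and $\sum_e\sigma(e)g_y(e)^2\le2H$.

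(iv) Let $N$ count $t$ steps from any start. Then $|\mathbb EN[y]-t\pi(y)|\le H\pi(y)$. If $t\ge H$, then $(\mathbb EN[y]^2)^{1/2}\le4t\pi(y)$.

(v) If $\Delta\in\mathbb R^E$ has zero row sums, then $z=\sigma+\sum_e\Delta(e)x_e$ is a circulation with $|z|=1$, and $z(u,v)=z[u]Q(u,v)+\Delta(u,v)$.

**Proof** Fix a state $o$. Let $h(v)=\mathbb E[N-|N|\sigma]$, where $N$ counts a path from $v$ until $T_o$. Put
$$\tilde x_{uv}=\mathbf 1_{uv}-\sigma+h(v)-h(u).$$
Conditioning on the first step gives $\sum_vQ(u,v)\tilde x_{uv}=0$ for $u\ne o$. This also holds for $u=o$, because an excursion from $o$ back to $o$ has mean count vector $\sigma/\pi(o)$. For a path from $u$ to $v$ with count vector $N$,
$$\sum_eN(e)\tilde x_e=N-|N|\sigma+h(v)-h(u). \tag{4.1}$$
Apply this to the closed path of Definition 3.2 and take expectations. By optional stopping, the steps after the first contribute zero. Thus $\tilde x=x$ for every choice of $o$. This proves (i). It also proves (ii), since the $h$ terms cancel on a circulation.

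For (iii), take $o=y$ and $\tau(v)=\mathbb E_vT_y$. Then $h(v)[y]=-\pi(y)\tau(v)$, and (i) gives $g_y(u,v)=\tau(v)-(Q\tau)(u)$. By stationarity and $Q\tau\ge(\tau-1)_+$,
$$\sum_e\sigma(e)g_y(e)^2=\sum_u\pi(u)\big(\tau(u)^2-(Q\tau)(u)^2\big)\le2H.$$

By (4.1), $N[y]-t\pi(y)$ differs by at most $H\pi(y)$ from the martingale sum $\sum_ix_{e_i}[y]$. This gives the first part of (iv). By that part and (iii), the martingale has variance at most $2H(t+H)\pi(y)^2$, which gives the second part.

Finally, each $x_e$ is a circulation with total zero. The vector $z-\Delta$ is a linear combination of $\sigma$ and the vectors $h(v)$. In each of these, row $u$ is proportional to $Q(u,\cdot)$. This proves (v). ∎

By (i) and Jensen's inequality, $\varphi$ is nondecreasing. By the triangle inequality, $\varphi(jt)\le j\varphi(t)$ for positive integers $j$. Also $R(aq)\le aR(q)$ for $a\ge1$.

### 4.2 Probability Inequalities

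We use the following published results, with $q\ge1$.

**Talagrand's inequality**, in the form given by [18]. Let $D$ be a sum of independent centered vectors of norm at most $b$, with $\mathbb E\langle f,D\rangle^2\le A$ for all $f\in\mathcal F$. With probability at least $1-e^{-q}$,
$$\big|\|D\|-\mathbb E\|D\|\big|\le\tfrac12\mathbb E\|D\|+C(\sqrt{Aq}+bq).$$
For $D_t$ with $t\ge2H$ we may take $A=2t\gamma^2$. Integrating the tail gives, under (3.1),
$$(\mathbb E\|D_{3l}\|^q)^{1/q}\le CR(q). \tag{4.2}$$

**Martingale inequalities** [8, 12]. Let $X$ be the final value of a real martingale that starts at zero, with increments bounded by $b$ and predictable variation $\langle X\rangle$. Then
$$\mathbb EX^4\le C(\mathbb E\langle X\rangle^2+b^4),\qquad P\big(|X|>C(\sqrt{Aq}+bq),\ \langle X\rangle\le A\big)\le e^{-q}.$$

**Testing inequalities.** Suppose two laws have Kullback–Leibler divergence $d$. The two error probabilities of any test between them sum to at least $e^{-d}/2$ [7]. Their total variation distance is at most $\sqrt{d/2}$ (Pinsker's inequality).

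### 4.3 Spanning Trees

Let $O\subseteq V$ be nonempty. An *$O$-forest* chooses one outgoing edge at each state outside $O$ without creating a cycle or a self-loop. Let $w_O(Q)$ be the sum, over $O$-forests, of the product of their transition probabilities. It is *multi-affine*, that is, affine in each row of $Q$ separately. It equals the determinant of $I-Q$ restricted to $V\setminus O$. We write $w_o$ for $w_{\{o\}}$ and call an $\{o\}$-forest a *tree*.

The following facts are standard [3, 21].

**(T1) Markov chain tree theorem.** For every stochastic matrix $Q$, the multi-affine vector $W(Q)(u,v)=w_u(Q)Q(u,v)$ is a nonnegative circulation. If $Z(Q)=|W(Q)|>0$, then $Q$ has unique stationary edge probabilities, namely $W(Q)/Z(Q)$.

**(T2) Escape probabilities.** If $u\ne o$ and $w_{\{o,u\}}>0$, then $w_o/w_{\{o,u\}}$ is the probability that a path from $u$ reaches $o$ before returning to $u$. For an irreducible MC it equals $1/G_u$, where
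$$G_u=\pi(u)(\mathbb E_uT_o+\mathbb E_oT_u)\le2H\pi(u).$$

**(T3) Cycle popping.** Let $Q$ be irreducible. As long as some top cards form a cycle that avoids $o$, remove those cards. This process ends almost surely, and the following three objects are independent:

- the removed cards;
- the final top cards, whose law is that of the first cards conditioned to form a tree outside $o$;
- the cards below them, which form fresh decks.

No card is removed at $o$. For $u\ne o$, one plus the number of cards removed at $u$ is geometric with mean $G_u$.

### 4.4 Typical Sequences

**Lemma 4.4.1** Each of the following events has probability at least $1-Cne^{-ct/H}$.

(i) The count vector $N$ of $m$ excursions from $o$, with $t=m/\pi(o)$, satisfies $|N[u]-t\pi(u)|\le t\pi(u)/8$ for all $u$.

(ii) The count vector $N$ of $t$ steps from any start satisfies $t\pi(u)/2\le N[u]\le2t\pi(u)$ for all $u$.

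In case (i), $\mathbb E|N|=t$, and $\mathbb E|N|^2\le9t^2$ if $t\ge H$.

We call a path, or its count vector, *typical* when the relevant event holds.

**Proof** (i) We have $N[o]=m$. For $u\ne o$, the number $\xi$ of visits to $u$ in one excursion has mean $\pi(u)/\pi(o)$. Given $\xi>0$, it is geometric with mean $G_u$. Hence $\mathbb E\xi^j\le j!\,G_u^{j-1}\mathbb E\xi$. Bernstein's inequality bounds the failure probability at $u$ by $2\exp(-ct\pi(u)/G_u)$, and (T2) gives the claim. Also $\operatorname{Var}N[u]\le4tH\pi(u)^2$, so the triangle inequality in $L^2$ gives the moment bound.

(ii) We may assume $t\ge7H$. Let $o$ be the starting state, and apply (i) with $m=\lfloor\frac89t\pi(o)\rfloor$ and $m=\lceil\frac87t\pi(o)\rceil$. If both paths are typical, their lengths enclose $t$, and their counts give the stated bounds. ∎

## 5 Sample Complexity of an Individual Markov Chain

Condition (3.1) is assumed throughout this section.

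### 5.1 The Counting Function

We first compare sums along a path with sums of independent vectors.

**Lemma 5.1.1** Suppose a procedure repeatedly reads the top unread card of some deck. Its choice of deck and its decision to stop depend only on the cards already read and on independent randomness. It reads $n_u$ cards at $u$, with $\mathbb En_u<\infty$. Let $S^-$ and $S^+$ be the sums of $x_{u,Y_{u,i}}$ over all $u$ and over
$$i\le\min(n_u,\lceil t\pi(u)\rceil)\quad\text{and}\quad i\le\max(n_u,\lceil t\pi(u)\rceil),$$
respectively. Then $\mathbb E\|S^-\|^q\le\mathbb E\|D_t\|^q$ for $q\ge1$, and $\mathbb E\|S^+\|\ge\varphi(t)$.

**Proof** Given the run of the procedure, the unread cards are fresh. By Lemma 4.1.1(i), $S^-$ is the conditional expectation of $D_t$ given the run.

Whether a card is read does not depend on its own value. Hence $D_t$ is the conditional expectation of $S^+$ given the cards that enter $D_t$. Both claims follow from Jensen's inequality. ∎

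**Lemma 5.1.2** Let $\xi_t\in\{-1,0,1\}$ be determined by $s_0,\dots,s_{t-1}$. For $q\ge1$,
$$P\Big(\Big\|\sum_{t=1}^l\xi_tx_{e_t}\Big\|>CR(q),\ s\text{ is typical}\Big)\le e^{-q}.$$

**Proof** After splitting the sum and adjusting $C$, we may assume $\xi_t\in\{0,1\}$. Generate the selected steps from the decks and the other steps from independent randomness. When $s$ is typical, the sum equals $S^-$ of Lemma 5.1.1 with parameter $3l$. Apply (4.2) and Markov's inequality to its $q$th moment. ∎

**Theorem 5.1.3** For every finite irreducible $M$, every seminorm, $\delta\le\delta_0$ and $l$ satisfying (3.1), the counting function is $(Cr,\delta)$-accurate on $M$.

**Proof** By Lemma 4.1.1(ii),
$$(l+1)(\hat\sigma-\sigma)=\sum_{t=1}^lx_{e_t}+x_{(s_l,s_0)}. \tag{5.1}$$
Apply Lemma 4.4.1, and Lemma 5.1.2 with $q=p+3$. ∎

### 5.2 Distinguishing between Two MCs

Next we obtain the last two terms of the lower bound.

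**Lemma 5.2.1** If $LA$ is $(\epsilon,\delta)$-accurate on every MC in $S(M)$, then
$$\epsilon\ge\tfrac1{32}\max\{\gamma\sqrt{p/l},\ bp/l\}.$$

**Proof** Assume $b>0$, since otherwise $\gamma=0$ as well. We choose $\Delta$ and let $\sigma'$ be the vector of Lemma 4.1.1(v). Put $\pi'(u)=\sigma'[u]$ and $Q'(u,v)=Q(u,v)+\Delta(u,v)/\pi'(u)$. Let $d_u=\mathrm{KL}(Q(u,\cdot)\,\|\,Q'(u,\cdot))$.

*Case 1: $\gamma\sqrt{p/l}\ge bp/l$.* Let $f$ attain $\gamma$, and put
$$g(e)=\langle f,x_e\rangle,\qquad a=\frac{\sqrt{p/l}}{16\gamma},\qquad \Delta(e)=a\sigma(e)g(e).$$
By Cauchy–Schwarz and Lemma 4.1.1(iii),
$$\|\sigma'-\sigma\|=a\gamma^2,\qquad|\pi'(y)/\pi(y)-1|\le a\gamma\sqrt{2H}\le\tfrac12.$$
Thus $Q'(e)=Q(e)(1+\theta_e)$ with $|\theta_e|\le2a|g(e)|\le1/8$. The inequality $-\ln(1+\theta)\le-\theta+\theta^2$ gives $\sum_u\pi(u)d_u\le4a^2\gamma^2\le p/(4l)$. Condition (S2) holds because $\sqrt{Q(u,v)}\,|\theta_{uv}|\le2a\gamma/\sqrt{\pi(u)}$.

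*Case 2: otherwise.* Let $(u,v)$ attain $b$ and put $a=p/(16l)$. Let $\Delta$ vanish outside row $u$, with $\Delta(u,y)=a(1_{y=v}-Q(u,y))$. Then $\sigma'=\sigma+ax_{uv}$, so
$$\|\sigma'-\sigma\|=ab,\qquad|\pi'(y)/\pi(y)-1|\le aH\le\tfrac12.$$
Row $u$ is mixed with the point mass at $v$, with weight $\theta\le2a/\pi(u)\le1/2$. Hence (S2) holds, and $\pi(u)d_u\le2\theta\pi(u)\le p/(4l)$.

In both cases $Q'$ is stochastic and irreducible, with stationary edge probabilities $\sigma'$, and (S3) holds. By Lemma 4.1.1(iv), the divergence between $t$ steps of $M$ and of $M'$ from a common start is at most $(t+H)p/(4l)$.

Take $t=\lceil4H\rceil$. By Markov's and Pinsker's inequalities, $M'$ hits any given state within $t$ steps with probability at least $1/2$. Thus $H'\le10H$ and $M'\in S(M)$.

Now take $t=l$. The divergence is at most $p/2$, so the errors of any test between $M$ and $M'$ sum to at least $\sqrt\delta/2>2\delta$. If $\epsilon<\|\sigma'-\sigma\|/2$, then $LA$ would give a test with both errors at most $\delta$. ∎

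### 5.3 Decks vs. Paths

We now develop the main tool. It compares a matrix built from a fixed number of cards per state with the counts of a path.

For a vector $k=(k_u)$ of nonnegative integers, define:

- $N^k$, the count vector of the first $k_u$ cards of each deck;
- $Q^k$, the matrix whose row $u$ is the empirical distribution of the first $\max(k_u,1)$ cards at $u$;
- $\mathcal G_k$, the $\sigma$-field generated by $N^k$ and the cards $Y_{u,i}$ with $i>k_u$.

These $\sigma$-fields decrease as $k$ increases. Given $\mathcal G_k$, the counted cards are in uniformly random order, independently for different decks. So every multi-affine $F$ satisfies
$$\mathbb E[F(Q^j)\mid\mathcal G_k]=F(Q^k)\qquad(j\le k). \tag{5.2}$$

Fix a nonempty set $O$ and integers $m_u\ge0$ for $u\in O$. In the *path experiment* we run $m_u$ paths from each $u\in O$, one after another, using the decks. Each path stops at its first visit to $O$ after time zero. Let $\mathbf N$ be the total count vector.

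Let $N$ be a value of $\mathbf N$ of positive probability, and put $k(N)=(N[u])_u$. Define
$$A_N=\big\{N^{k(N)}=N,\text{ and the cards }Y_{u,N[u]+1},\ u\notin O,\text{ form an }O\text{-forest}\big\}.$$
This event belongs to $\mathcal G_{k(N)}$.

**Lemma 5.3.1** The events $A_N$ are disjoint. On $A_N$,
$$P(A_N)\,w_O(Q^{k(N)})=w_O(Q)\,P(\mathbf N=N). \tag{5.3}$$

**Proof** Outside $O$, the vector $N$ has as many arrivals as departures at each state.

Suppose $A_N$ and $A_{N'}$ both occur with $N\ne N'$. After interchanging them if necessary, the set $U=\{u:N[u]<N'[u]\}$ is nonempty. It is disjoint from $O$. The number of arrivals in $U$ under $N'$ exceeds that under $N$ by $\sum_{u\in U}(N'[u]-N[u])$. This is exactly the number of cards counted by $N'$ and not by $N$, so all those cards point into $U$. In particular, $Y_{u,N[u]+1}\in U$ for every $u\in U$. This contradicts the forest condition.

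Next we claim that $\mathbf N=N$ if and only if $N^{k(N)}=N$ and the last counted cards of the visited states outside $O$ contain no cycle.

Necessity holds because a last exit leads either to $O$ or to a state with a later last exit.

For sufficiency, only $N[u]$ counted cards point to $u\notin O$, so the experiment never needs an uncounted card. When it ends, the unused counted cards are balanced outside $O$ and none of them leaves $O$. Hence none enters $O$. If a state has an unused card, its last counted card is unused and points to another such state. This would produce a cycle of last cards.

Therefore $P(\mathbf N=N)=P(N^{k(N)}=N)\,w$, where $w$ is the forest weight of the empirical rows on the visited states. Those rows lead only to visited states or to $O$. On $A_N$, the rows of $Q^{k(N)}$ at unvisited states outside $O$ are point masses that form no cycle. Hence $w=w_O(Q^{k(N)})$. Finally, $P(A_N)=P(N^{k(N)}=N)\,w_O(Q)$. ∎

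**Lemma 5.3.2** Let $F$ be multi-affine and map stochastic matrices into a closed convex cone. Suppose there are deterministic vectors $y(N)$ with
$$F(Q^{k(N)})=w_O(Q^{k(N)})\,y(N)\quad\text{on }A_N.$$
Let $\Psi\ge0$ be convex and positively homogeneous on the cone. Let $\mathcal N$ be a set of values of $\mathbf N$, and let $K$ be a vector of positive integers.

(i) If $k(N)\ge K$ for all $N\in\mathcal N$, then
$$\mathbb E\Psi(F(Q^K))\ge w_O(Q)\,\mathbb E[\Psi(y(\mathbf N));\mathbf N\in\mathcal N].$$

(ii) If $k(N)\le K$ for all $N\in\mathcal N$, and $\Psi\le L$ for a linear functional $L$, then
$$\mathbb E\Psi(F(Q^K))\le L(F(Q))+w_O(Q)\,\mathbb E[(\Psi-L)(y(\mathbf N));\mathbf N\in\mathcal N].$$

**Proof** (i) By (5.2) and conditional Jensen,
$$\mathbb E[\Psi(F(Q^K));A_N]\ge\mathbb E[\Psi(F(Q^{k(N)}));A_N].$$
Sum over the disjoint events and use (5.3).

(ii) Let $X=F(Q^{(1,\dots,1)})$. Let $X'$ equal $F(Q^{k(N)})$ on $A_N$ for $N\in\mathcal N$, and equal $X$ elsewhere. Since $A_N\in\mathcal G_{k(N)}$ and $\mathcal G_K\subseteq\mathcal G_{k(N)}$, equation (5.2) gives
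$$\mathbb E[X'\mid\mathcal G_K]=\mathbb E[X\mid\mathcal G_K]=F(Q^K).$$
In particular, $\mathbb EX'=F(Q)$. Hence
$$\mathbb E\Psi(F(Q^K))\le\mathbb E\Psi(X')=L(F(Q))+\mathbb E(\Psi-L)(X').$$
Discard the nonpositive contribution outside $\bigcup_{N\in\mathcal N}A_N$ and use (5.3). ∎

### 5.4 A Random Perturbation

Fix a state $o$, and let
$$J_u=\lceil3l\pi(u)\rceil,\qquad K_u=2J_u+1,$$
so that $6l\pi(u)\le K_u\le7l\pi(u)$. Let $M'$ be the random MC with matrix $Q'=Q^K$.

We use two laws for $M'$, with the following densities relative to independent cards:
$$P^*:\ \frac{Z(Q')}{Z(Q)},\qquad\qquad P^o:\ \frac{w_o(Q')}{w_o(Q)}.$$
Both are probability laws by multi-affinity. By (T1), $\sigma'$ is well defined under both, and
$$\mathbb E^*\sigma'=\sigma,\qquad dP^o=\frac{\pi'(o)}{\pi(o)}\,dP^*. \tag{5.4}$$
By (5.2), $P^o$ is the law of $Q^K$ conditioned on the first cards forming a tree outside $o$. The other $2J_u$ cards at $u$ remain independent with law $Q(u,\cdot)$.

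The next lemma shows that the perturbation moves $\sigma$ by the desired amount.

**Lemma 5.4.1** There is an absolute constant $C_2$ such that

(i) $\mathbb E^*\|\sigma'-\sigma\|\ge(\varphi(l)-b)/(9l)$;

(ii) $\mathbb E^*\|\sigma'-\sigma\|^2\le(C_2r)^2$;

(iii) the event $\max_u|\pi'(u)/\pi(u)-1|>1/2$ has negligible probability under both $P^*$ and $P^o$.

**Proof** Use the path experiment with $O=\{o\}$ and $m$ excursions. Let $t=m/\pi(o)$, and let $\mathcal N$ be the set of typical count vectors.

Take $F=W$. Since $N$ is a circulation, (T1) gives $y(N)=N/m$. Let $\Phi$ be convex on the circulations that are probability vectors, with $0\le\Phi\le\beta$. Apply Lemma 5.3.2 with $\Psi(z)=|z|\Phi(z/|z|)$ and $L(z)=\beta|z|$, and divide by $Z(Q)=w_o(Q)/\pi(o)$. With
$$I=\mathbb E\Big[\frac{|\mathbf N|}{t}\,\Phi\Big(\frac{\mathbf N}{|\mathbf N|}\Big);\ \mathbf N\in\mathcal N\Big]$$
we obtain
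$$\mathbb E^*\Phi(\sigma')\ge I\qquad\text{for }m=\lceil8l\pi(o)\rceil, \tag{5.5}$$
$$\mathbb E^*\Phi(\sigma')\le I+\beta\,\mathbb E\big[|\mathbf N|/t;\ \mathbf N\notin\mathcal N\big]\qquad\text{for }m=\lceil l\pi(o)\rceil. \tag{5.6}$$
Indeed, in (5.5) we have $8l\le t\le9l$, and typical counts are at least $7l\pi(u)$. In (5.6) we have $l\le t\le2l$, and typical counts are at most $3l\pi(u)$. The factor multiplying $\beta$ is negligible by Lemma 4.4.1 and Cauchy–Schwarz.

(i) Use (5.5) with $\Phi(z)=\|z-\sigma\|$. On $\mathcal N$, Lemma 4.1.1(ii) identifies $\mathbf N-|\mathbf N|\sigma$ with $S^+$ of Lemma 5.1.1 with parameter $l$. We always have $\|S^+\|\le b(|\mathbf N|+2l)$, so the contribution to $\mathbb E\|S^+\|$ from outside $\mathcal N$ is at most $b$. Thus $tI\ge\varphi(l)-b$.

(ii) Use (5.6) with $\Phi(z)=\|z-\sigma\|^2$. By Lemma 4.1.1(ii) we may take $\beta=b^2$. On $\mathcal N$ we have $|\mathbf N|\ge7l/8$, and $\mathbf N-|\mathbf N|\sigma$ equals $S^-$ with parameter $3l$. Apply Lemma 5.1.1 and (4.2).

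(iii) Use (5.6) with
$$\Phi(z)=\big(\max_u|z[u]/\pi(u)-1|-\tfrac13\big)_+,\qquad\beta=2H.$$
On $\mathcal N$ the normalized ratios lie in $[7/9,9/7]$, so $I=0$. Markov's inequality gives the claim for $P^*$. It follows for $P^o$ because the density in (5.4) is at most $2H$. ∎

**Lemma 5.4.2** With $P^o$-probability at least $1-\delta$, the MC $M'$ is irreducible and satisfies (S1) and (S2).

**Proof** Lemma 5.4.1(iii) gives the first half of (S1). It also gives irreducibility, since the unique stationary distribution is then positive.

To bound $H'$, fix $u\ne o$. Use the path experiment with $O=\{o,u\}$, $m_o=0$ and $m_u=m=\lceil l\pi(u)\rceil$. Take $F=(w_O,w_o)$, with values in the cone $0\le z_2\le z_1$.

On $A_N$, the vector $N/m$ solves the balance equations for the expected counts of one path from $u$ to $O$ under $Q^{k(N)}$. Their solution is unique, since $w_O(Q^{k(N)})>0$. By (T2), $y(N)=(1,j/m)$, where $j$ is the number of paths that end at $o$.

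Let $\mathcal N$ be defined by $k(N)\le K$ and $j\ge m/(2G_u)$. The $m$ paths are distributed as initial segments of $m$ excursions from $u$. Also, $j$ is binomial with mean $m/G_u\ge l/(2H)$. So $P(\mathbf N\notin\mathcal N)$ is negligible by Lemma 4.4.1 and Chernoff's bound.

Apply Lemma 5.3.2(ii) with $L(z)=z_1/(2G_u)$ and $\Psi(z)=(L(z)-z_2)_+$. Since $\Psi(y(N))=0$ on $\mathcal N$,
$$\mathbb E\Psi(F(Q'))\le\tfrac12w_o(Q)\,P(\mathbf N\notin\mathcal N).$$
Write $G'_u=w_O(Q')/w_o(Q')$. If $G'_u\ge4G_u$, then $\Psi(F(Q'))\ge w_o(Q')$. Hence $P^o(G'_u\ge4G_u)$ is negligible.

Outside these events, (T2) bounds the commute time of $M'$ between $o$ and any $u$ by $G'_u/\pi'(u)\le16H$. Thus $H'\le32H$.

For (S2), let $\hat q$ be the frequency of $v$ among the $2J_u$ independent cards at $u$. Bernoulli divergence dominates the squared difference of square roots. So Chernoff's bound gives
$$\big|\sqrt{\hat q}-\sqrt{Q(u,v)}\big|\le\sqrt{3\lambda/(2J_u)}$$
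except with probability $2e^{-3\lambda}$. Including the first card changes the square root by at most $K_u^{-1/2}$. These two errors sum to at most $\sqrt{\lambda/(l\pi(u))}$. A union bound over the $n^2\le l^2$ edges completes the proof. ∎

### 5.5 Learning MCs

We are ready to prove the main lower bound.

**Theorem 5.5.1** Let $M$ be finite and irreducible, let $\|\cdot\|$ be any seminorm, let $\delta\le\delta_0$, and let $l$ satisfy (3.1). If a learning function is $(\epsilon,\delta)$-accurate on every MC in $S(M)$, then $\epsilon\ge cr$. This holds even if the learning function depends on $M$.

**Proof** By Lemma 5.2.1 we may assume $\varphi(l)\ge2(\gamma\sqrt{lp}+bp)$ and $r>0$. Lemma 5.4.1(i) then gives
$$\mathbb E^*\|\sigma'-\sigma\|\ge r/27. \tag{5.7}$$
We show that an accurate learner forces two independent copies of $\sigma'$ to be close.

Draw $M'$ from $P^o$. Let $T$ consist of the first cards, $A$ of the next $J_u$ cards at each $u$, and $B$ of the last $J_u$ cards at each $u$. These three objects are independent. Write $\sigma'=\sigma(T,A,B)$, and put
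$$\eta=3\delta+2(C_2/C_*)^2.$$

*Step 1: the learner sees only $T$ and $A$.* Generate $s$ from $M'$ by choosing, at each departure from $u$, a uniformly random position in $\{1,\dots,K_u\}$. Draw an infinite sequence of such positions for each state in advance.

At each state, rename positions $2,\dots,K_u$ in order of first appearance, and permute the cards accordingly. This leaves $Q'$ and $s$ unchanged. The permutation is independent of the cards. So the renamed cards have the original law and are independent of the renamed position sequences. Let $\omega$ contain those sequences, $s_0$, and the randomness of $LA$.

If $s$ departs from every $u$ at most $J_u$ times, it never reads $B$. Define $a(T,A,\omega)$ to be $LA(s)$ if $s$ does not read $B$, and $0$ otherwise.

When $M'$ satisfies (S1), Lemma 4.4.1(ii) applied to $M'$ bounds the departures from each $u$ by $2l\pi'(u)\le J_u$, except with negligible probability. By Lemma 5.4.2, Lemma 5.4.1(ii) and (5.4),
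$$P^o(M'\notin S(M))\le\delta+2(C_2/C_*)^2.$$
The accuracy of $LA$ on $S(M)$ therefore gives
$$P\big(\|\sigma(T,A,B)-a(T,A,\omega)\|>\epsilon\big)\le\eta.$$

*Step 2: resampling $A$ and $B$.* By Step 1, replacing $B$ with an independent copy moves $\sigma'$ by at most $2\epsilon$, except with probability $2\eta$. The same holds for $A$, because $\sigma(T,A,B)$ is symmetric in $A$ and $B$. Write $U=(A,B)$, and let $\bar U$ be an independent copy. Then
$$P\big(\|\sigma(T,U)-\sigma(T,\bar U)\|>4\epsilon\big)\le4\eta. \tag{5.8}$$

*Step 3: resampling $T$.* Let $(T_1,U_1)$ and $(T_2,U_2)$ be independent copies of $(T,U)$. Independently, let $\mathcal C$ be the removed cards of a run of cycle popping, and let $\mathcal D$ be fresh decks.

Form $\bar U_1$ by stacking $\mathcal C,T_2,\mathcal D$ in this order and keeping the first $2J_u$ cards at each $u$. Form $\bar U_2$ in the same way from $\mathcal C,T_1,\mathcal D$. By (T3), $\bar U_i$ has the law of $U$ and is independent of $(T_i,U_i)$.

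Suppose $\mathcal C$ has fewer than $2J_u$ cards at every $u$. Then $(T_1,\bar U_1)$ and $(T_2,\bar U_2)$ contain exactly the same cards, so they define the same MC. By (T3) and (T2), this supposition fails with probability at most $ne^{-3l/H}$.

Put $\sigma_i=\sigma(T_i,U_i)$. Two applications of (5.8) give
$$(P^o\otimes P^o)\big(\|\sigma_1-\sigma_2\|>8\epsilon\big)\le9\eta.$$

*Step 4: conclusion.* By (5.4) and Lemma 5.4.1(iii), the same event has $P^*\otimes P^*$-probability at most $37\eta$. Since $\mathbb E^*\sigma_2=\sigma$, we can combine (5.7), Jensen's inequality, Cauchy–Schwarz and Lemma 5.4.1(ii):
$$\frac r{27}\le\mathbb E^*\|\sigma_1-\sigma_2\|\le8\epsilon+2C_2r\sqrt{37\eta}.$$
Choose $\delta_0$ small enough and $C_*$ large enough that $2C_2\sqrt{37\eta}\le1/54$. Then $\epsilon\ge r/432$. ∎

## 6 Calculation from the Training Sequence

The rate $r$ is expressed in terms of the concept MC. We now replace it by a statistic of $s$. In this section, (3.1) is not assumed in advance.

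Let $j_0=\lceil12C_0\lambda\rceil$. For $v\ne u$, a *passage* from $v$ to $u$ starts at a visit to $v$ and ends at the next visit to $u$. The first passage starts at the first visit to $v$. Each later passage starts at the first visit to $v$ after its predecessor ends.

The sequence $s$ *passes the test* if it contains $j_0$ passages for every ordered pair of distinct states.

**Lemma 6.1** If (3.1) fails, then $s$ passes the test with probability at most $\delta$. There is an absolute constant $C_1$ such that, if $l\ge C_1H\lambda$, then $s$ passes with probability at least $1-\delta$.

**Proof** Some pair satisfies $P_v(T_u>H/3)>1/2$, since otherwise restarting would give $H\le2H/3$. The passage lengths of this pair are independent. Except with probability $e^{-j_0/8}\le\delta$, at least a quarter of the first $j_0$ of them exceed $H/3$. Their sum then exceeds $C_0H\lambda$. This proves the first claim.

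Every hitting time is stochastically dominated by $\lceil2H\rceil$ times a geometric variable of mean $2$. So $2j_0$ consecutive hitting times sum to at most $8j_0\lceil2H\rceil$, except with probability $e^{-j_0}$. A union bound over the pairs proves the second claim. ∎

If $s$ fails the test, put $\hat r=\infty$. Otherwise we calculate two statistics.

*Discrepancy.* Let $k=\lceil C_3p\rceil$, where the absolute constant $C_3\ge1$ is chosen in the proof below. Take $2k$ consecutive blocks of $a=\lfloor l/(2k)\rfloor$ steps. Close each block by an edge from its last state to its first, and let $B_1,\dots,B_{2k}$ be the resulting count vectors. Put
$$\hat D=\max_{\xi\in\{-1,1\}^k}\Big\|\sum_{i=1}^k\xi_i(B_i-B_{k+i})\Big\|.$$

*Largest influence.* For $e=(u,v)$, let $\Gamma_e$ be $j_0\mathbf 1_e$ plus the count vector of the first $j_0$ passages from $v$ to $u$. No passages are added if $u=v$. Put
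$$\hat b=\max_e\frac{\|\Gamma_e-|\Gamma_e|\hat\sigma\|}{j_0},\qquad\hat r=\frac{\hat D+p\hat b}{l}.$$

Calculating $\hat r$ takes $n^2+2^k=n^2+\delta^{-O(1)}$ evaluations of the seminorm.

**Theorem 6.2** Let $M$ be finite and irreducible, let $\|\cdot\|$ be any seminorm, let $\delta\le\delta_0$, and let $l\ge1$ be arbitrary. With probability at least $1-\delta$, one of the following holds:

- $\hat r=\infty$;
- condition (3.1) holds, $cr\le\hat r\le Cr$, and $\|\hat\sigma-\sigma\|\le C\hat r$.

If $l\ge C_1H\lambda$, then $P(\hat r=\infty)\le\delta$.

**Proof** By Lemma 6.1, it suffices to prove the inequalities under (3.1). Then $a\ge\max\{2H,\,l/(4k)\}$. Except with negligible probability, $s$ and its two segments of $k$ blocks are all typical. We work on this event. Each further exceptional event below has probability at most $\delta/10$.

Let $X_i$ be the sum of $x_{e_t}$ over block $i$, and let
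$$D^\circ=\max_\xi\Big\|\sum_i\xi_i(X_i-X_{k+i})\Big\|.$$
By Lemma 4.1.1(ii), $|\hat D-D^\circ|\le2kb$.

*Upper bounds.* Apply Lemma 5.1.2 with $q=k+p+3$ to each sign vector. Apply it also to (5.1). This gives
$$\hat D\le Clr,\qquad\|\hat\sigma-\sigma\|\le Cr. \tag{6.1}$$

*The variance term.* Let $f$ attain $\gamma$, and put $y_i=\langle f,X_i\rangle$. Suppose first that $\gamma\sqrt a\ge b$. The predictable variation of $y_i$ is a nonnegative linear combination of the state counts in block $i$. Given the earlier blocks, Lemma 4.1.1(iv) and the fourth moment inequality of Section 4.2 therefore give
$$\mathbb Ey_i=0,\qquad\mathbb Ey_i^2\ge a\gamma^2/2,\qquad\mathbb Ey_i^4\le Ca^2\gamma^4.$$
By the Paley–Zygmund inequality, for every fixed real $z$ the conditional probability that $|y_i-z|\ge\gamma\sqrt a/2$ is at least $c$.

Apply this to block $k+i$ with $z=y_i$. For large $C_3$, Chernoff's bound gives
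$$D^\circ\ge\sum_i|y_i-y_{k+i}|\ge ck\gamma\sqrt a.$$
If instead $\gamma\sqrt a<b$, then $k\gamma\sqrt a\le kb$. In both cases,
$$\gamma\sqrt{lp}\le C(\hat D+bp). \tag{6.2}$$

*The mean term.* Generate the two segments from independent families of decks. Let $D$ and $D'$ be the corresponding copies of $D_{l/10}$. By typicality, each segment reads all the cards that enter its copy. We have $\mathbb E\|D-D'\|\ge\varphi(l)/10$, so Talagrand's inequality gives
$$\|D-D'\|\ge\varphi(l)/20-C(\gamma\sqrt{lp}+bp).$$

Condition on these cards, and choose $f\in\mathcal F$ with $\langle f,D-D'\rangle=\|D-D'\|$. The contributions of the later cards to $\langle f,\sum_i(X_i-X_{k+i})\rangle$, taken in order of time, form a martingale. Its increments are bounded by $b$. Its predictable variation is at most $2l\gamma^2$ when $s$ is typical. By Section 4.2, its absolute value is at most $C(\gamma\sqrt{lp}+bp)$.

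Thus $\varphi(l)\le C(\hat D+\gamma\sqrt{lp}+bp)$. Together with (6.2),
$$lr\le C(\hat D+bp). \tag{6.3}$$

*The influence term.* Suppose $s$ passes the test. Each $\Gamma_e$ is then a circulation with $|\Gamma_e|\le2l$. By Lemma 4.1.1(ii),
$$\Gamma_e-|\Gamma_e|\sigma=j_0x_e+\Xi_e,$$
where $\Xi_e$ sums $x_{e_t}$ over the steps of the passages.

Whether step $t$ belongs to these passages is determined before that step. Lemma 5.1.2 with $q=4\lambda$ therefore gives $\max_e\|\Xi_e\|\le C(\lambda/p)\,lr$. Using (6.1),
$$p\,|\hat b-b|\le\frac p{j_0}\Big(\max_e\|\Xi_e\|+2l\|\hat\sigma-\sigma\|\Big)\le\frac C{C_0}\,lr.$$

With (6.1), this gives $\hat r\le Cr$. With (6.3), it gives $r\le C\hat r+(C/C_0)r$. For large $C_0$ the last term is absorbed, and the theorem follows. ∎

Combining Theorems 5.5.1 and 6.2 gives a rule for the designer. With confidence $1-\delta$, whenever $\hat r$ is finite:

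- If $\epsilon\ge C\hat r$, the counting function has already achieved error $\epsilon$.
- If $\epsilon<c\hat r$, no learning function is $(\epsilon,\delta)$-accurate throughout $S(M)$ at this length.

## 7 Example

Let $Q(u,v)=1/n$ for all $u,v$, so that $H=n$. Let $\rho_u$ be the uniform distribution on the edges leaving $u$. Then
$$x_{uv}=(\mathbf 1_{uv}-\rho_u)+(\rho_v-\sigma).$$

*The first term of $r$ is needed.* Use the $\ell_1$ norm, with $l\ge n$. By binomial mean deviations, the first summands contribute to $D_l$ a vector of expected norm of order $\min\{l,n\sqrt l\}$. This vector is $D_l$ with its row averages subtracted, so its norm is at most $2\|D_l\|$. The second summands contribute $O(\sqrt{nl})$. Hence
$$\varphi(l)/l\asymp\min\{1,\,n/\sqrt l\}.$$
Here $\gamma\le b\le4$, so Lemma 5.2.1 alone gives only $O(\sqrt{p/l})$.

*The order of the burn-in is needed.* Use $\|z\|=\max_u|z[u]|$ and fix $\delta$. Let $l=jn$ with an integer $1\le j=o(\ln n)$. Then $\|D_l\|$ is the largest deviation of a bin load from $j$ when $jn$ balls are thrown into $n$ bins. By the classical maximum load estimate (see [11]), $\varphi(l)/j\to\infty$, that is, $nr\to\infty$.

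By (S1), however, the constant output $\sigma$ has error at most $1/(2n)$ on $S(M)$. So with our neighborhood, Theorem 5.5.1 cannot hold in general at lengths $o(H\ln H)$.

The results have two further limits. The absolute constants have not been optimized. Also, the upper bound holds at each MC in terms of its own rate, while the lower bound is local. We do not claim that all members of $S(M)$ have rates within a constant factor of each other.
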